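\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Convex Synthesis of Near-Optimal Safe Exit Controllers\\ for Polynomial Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the joint synthesis of a controller and a lower bound on its safe exit probability, for polynomial control-affine stochastic differential equations with polytopic inputs and a bounded basic semialgebraic safe set. The barrier-like condition used for this task is bilinear. We show that after a divergence term with weight $1/N$ is added, it becomes a linear matrix inequality in the $N$-th power of the barrier function and the product of that power with the controller. Each solution gives a rational controller and a state-dependent lower bound. If the noise acts in every input direction and one scalar parameter exceeds a system-dependent threshold, the bound holds at every initial state. For arbitrary noise, including none, it holds outside a set of volume exponentially small in $N$, and on average over an initial distribution with bounded density. We then prove that the condition is complete. In both settings, the certified values of a hierarchy of semidefinite programs converge to the best probability, over all nonanticipative inputs, of safely entering an open comfortable set. The controllers are time-invariant for the infinite horizon and time-varying for a finite one. Neither ellipticity nor regularity of the boundaries or of the value function is assumed. An example shows that the exceptional set cannot be removed in general.
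\end{abstract}

\section{Introduction}

A system driven by noise may be safe and still be in a region where it should not stay, for instance close to the boundary of its safe set. Its controller should then bring it to a comfortable region before safety is lost. One wants the probability of this event to be as large as possible, together with a proof of how large it is.

Barrier certificates provide such proofs for stochastic differential equations (SDEs). Upper bounds on exit probabilities were obtained from supermartingale conditions in \cite{PJP,ST,SDC}. Safe exit controllers, which call for lower bounds, were introduced by Xue \cite{Xue23}. In normalized form, the main condition of that paper is
\begin{equation}\label{eq:old}
\cL_u v\ge av,
\end{equation}
where $\cL_u$ is the generator of the closed loop. There $v$ is fixed by the function that describes the uncomfortable set, and $u$ is chosen by an online linear program. This is fast, but it says nothing about the distance from the best achievable probability. If $v$ is left free, then \eqref{eq:old} is bilinear in $(v,u)$.

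Later work enlarged the family of conditions \cite{XueNew} and proved converse theorems under regularity assumptions such as uniform ellipticity \cite{Xue26a,Xue26b}. These theorems concern the verification of a given closed loop. Controllers and certificates have been sought jointly by training neural networks \cite{Kong} and, in discrete time, by sum-of-squares programming \cite{MLL1,MLL2}. Smooth controllers are known to be near-optimal for nondegenerate diffusions \cite{PY}.

On the other hand, there are two classical convex approaches to nonlinear control. Occupation measures \cite{FV,LHPT} lead to relaxations that bound the best probability from above, so they do not certify a controller. Density functions, due to Rantzer \cite{Ran}, make deterministic synthesis convex through the variables $(\rho,\rho u)$; see also \cite{PPR}. Van Handel \cite{vH} extended the stability criterion to SDEs by means of the Fokker--Planck operator. Korda, Henrion and Jones \cite{KHJ} used polynomial densities to obtain rational controllers for deterministic discounted problems, and proved convergence under additional assumptions. These works on densities are the closest to the present one.

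In this paper, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\cL_u v+\frac{d_u-c}{N}\,v\ \ge\ av,
\end{equation}
where $d_u$ is the divergence of the closed-loop drift with a correction for the noise, $c>0$ is a constant and $N$ is large. Condition \eqref{eq:new} is convex in $(v^N,v^Nu)$. The substitution is Rantzer's, and without noise the result is his density inequality. With noise it differs from the Fokker--Planck inequality: it keeps the backward second-order term and acquires a Fisher information term whose sign preserves convexity. The added term in \eqref{eq:new} need not be small, because $d_u$ can be of order $N$ or larger. It is nevertheless harmless, because a closed loop in a bounded set cannot keep expanding volume.

The main contributions are as follows. They concern polynomial systems with polytopic inputs on a bounded safe set, as specified in Section \ref{sec:pre}.
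\begin{enumerate}
\item \emph{Soundness} (Theorem \ref{thm:sound}). Suppose that the noise acts in every input direction, however degenerate it is otherwise, and that $c$ exceeds a threshold depending only on the problem data. Then each solution certifies the lower bound $v-3/N$ at every initial state. For arbitrary noise, it certifies $e^{-\delta}v-3/N$ outside a set of volume $O(e^{-N\delta})$.
\item \emph{Completeness} (Theorem \ref{thm:complete}). For arbitrary noise, one polynomial solution matches, up to $\eps$ and at all initial states at once, whatever nonanticipative inputs can achieve within a fixed time and with geometric margin $\eps$. Both $N$ and the degree are polynomial in $1/\eps$.
\item \emph{Convex synthesis} (Theorem \ref{thm:sdp} and Corollary \ref{cor:finite}). A hierarchy of semidefinite programs returns controllers whose certified lower bounds converge to the optimum. This holds for any initial state if the noise acts in every input direction, and for any initial distribution with bounded density otherwise. For a finite horizon the controllers depend on time.
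\end{enumerate}
To our knowledge, this is the first convex method for controlled SDEs that is both sound and asymptotically optimal for safe exit. The boundaries of the safe and uncomfortable sets may meet in any way. Thus, for polynomial data and bounded uncomfortable sets, it covers both cases of \cite{Xue23} and the case of partial intersection left open there.

Section \ref{sec:pre} states the problem and the results that we quote. Section \ref{sec:main} contains the condition, the theorems and their proofs. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

We write $|\cS|$ for the volume of a set $\cS$, $\succeq$ for the semidefinite order, $s\wedge t=\min\{s,t\}$, and $\E[X;A]=\E[X1_A]$.

\section{Preliminaries}\label{sec:pre}

Consider the system
\begin{equation}\label{eq:sde}
dx_t=\big(f_1(x_t)+f_2(x_t)u_t\big)\,dt+\sigma(x_t)\,dW_t
\end{equation}
in $\R^n$, where $W$ is a $k$-dimensional Wiener process and $f_1,f_2,\sigma$ have polynomial entries. Put $\Sigma=\sigma\sigma^\top$. The input set $\cU=\{u\in\R^m\mid Eu\le e\}$ is a compact polytope with nonempty interior, and $E$ has no zero row. An \emph{admissible input} is a $\cU$-valued process that is progressively measurable for the filtration of $W$.

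Let $h_1,\dots,h_\nu,g$ be polynomials, with $h_\nu=R^2-|x|^2$. Set
\[
\cS=\{h_1>0,\dots,h_\nu>0\},\qquad \cK=\{h_1\ge0,\dots,h_\nu\ge0\},\qquad h=\prod_i h_i,\qquad \underline h=\min_i h_i .
\]
The safe set is $\cS$, the uncomfortable set is $\cC=\cS\cap\{g<1\}$, and the goal is to enter the open comfortable set $\cS\cap\{g>1\}$. Problem I of \cite{Xue23} corresponds to $g=h_1$, and Problem II to $\overline\cC\subset\cS$. When the uncomfortable set is bounded, $R$ can be chosen so that the ball contains its closure.

A \emph{controller} is a smooth map $u$ on a neighborhood of $\cK$ with $u(\cK)\subseteq\cU$. Its generator and its divergence are
\[
\cL_uv=(f_1+f_2u)\cdot\nabla v+\tfrac12\tr(\Sigma\nabla^2v),\qquad
d_u=\dv(f_1+f_2u)-\tfrac12\sum_{i,j}\partial_i\partial_j\Sigma_{ij}.
\]
The operator $\cL_0$ is obtained by putting $u=0$.

\begin{definition}[Exit values]
Let $\tau=\inf\{t\ge0\mid g(x_t)>1\}$ and $\zeta=\inf\{t\ge0\mid x_t\notin\cS\}$. For $a\ge0$, $x_0=x\in\cS$, and a controller or admissible input $u$, put
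\[
P_a^u(x)=\E\big[e^{-a\tau};\ \tau<\zeta\big].
\]
The optimal value $V_a(x)$ is the supremum of $P^u_a(x)$ over all admissible inputs.
\end{definition}

Thus $P_0^u$ is the safe exit probability over the infinite horizon. For $a>0$, a lower bound on $P_a^u$ gives a finite-time bound of the form used in \cite{Xue23}, since
\[
\mathbb P(\tau<\zeta,\ \tau\le T)\ge\frac{P_a^u-e^{-aT}}{1-e^{-aT}} .
\]
In \cite{Xue23}, touching $\{g=1\}$ already counts as success. Our lower bounds therefore apply to that event too, while our optimality statements refer to entering $\{g>1\}$. The two times agree almost surely if $\sigma^\top\nabla g\ne0$ on $\{g=1\}$.

We also need a tightened problem. Let $\tau_\eps$ be the first time at which $g>1+\eps$, let $\zeta_\eps$ be the first time at which $\underline h\le\eps$, and put
\[
V_a^{\eps,T}(x)=\sup_u\ \E\big[e^{-a\tau_\eps};\ \tau_\eps<\zeta_\eps\wedge T\big].
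\]
Both payoffs are lower semicontinuous functions of the path, so $V_a$ and $V_a^{\eps,T}$ are lower semicontinuous. On each path the second payoff increases to the first. Hence
\begin{equation}\label{eq:mono}
V_a^{\eps,T}\uparrow V_a\qquad\text{as }\eps\downarrow0,\ T\uparrow\infty .
\end{equation}

\begin{definition}
The noise is \emph{matched} if $f_2=\sigma\Gamma$ for a smooth matrix function $\Gamma$ on a neighborhood of $\cK$.
\end{definition}

Elliptic noise is matched. So is the noise of a mechanical system whose actuated forces are randomly perturbed. No bracket condition is involved.

Besides textbook facts on SDEs and convex functions, we use the following three results.

\begin{lemma}[Kusuoka \cite{Kus}]\label{lem:kus}
Let $Y_0,\dots,Y_k$ be smooth vector fields on $\R^n$, bounded with all derivatives. Let $\mathcal B$ be the smallest family that contains $Y_1,\dots,Y_k$ and is closed under brackets with $Y_0,\dots,Y_k$. Suppose that all members of $\mathcal B$ are combinations of a fixed finite subfamily, with smooth coefficients that are bounded with all derivatives. Then the semigroup $T_t$ generated by $\frac12\sum_{i\ge1}Y_i^2+Y_0$ satisfies, for some $C$,
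\[
\|T_t(Y_i\psi)\|_\infty\le Ct^{-1/2}\|\psi\|_\infty\qquad(1\le i\le k,\ 0<t\le1,\ \psi\in C_c^\infty).
\]
\end{lemma}

For a list of polynomials $s_1,\dots,s_j$, let $\mathrm{QM}_D(s_1,\dots,s_j)$ be the set of symmetric polynomial matrices $G_0^\top G_0+\sum_is_iG_i^\top G_i$, where the $G_i$ are polynomial matrices of degree at most $D$. Scalars are included. Membership is a semidefinite constraint.

\begin{lemma}[Scherer and Hol \cite{SH}]\label{lem:sos}
Suppose that one of the $s_i$ is $R^2-|x|^2$. Every symmetric polynomial matrix that is positive definite on $\{s_1\ge0,\dots,s_j\ge0\}$ belongs to $\mathrm{QM}_D(s_1,\dots,s_j)$ for all large $D$.
\end{lemma}

\begin{lemma}[Simultaneous approximation \cite{BBL}]\label{lem:jack}
For $\psi\in C^3(\{|x|\le R+1\})$ and $D\ge1$, some polynomial of degree at most $D$ is within $C\|\psi\|_{C^3}/D$ of $\psi$ in $C^2(\{|x|\le R\})$. The constant $C$ depends only on $n$ and $R$.
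\end{lemma}

\section{Exit Controllers Synthesis}\label{sec:main}

Subsection \ref{sec:cond} introduces the convex condition. Subsection \ref{sec:sound} derives lower bounds from it, and Subsection \ref{sec:comp} shows that it is complete. Subsection \ref{sec:sdp} combines these results into semidefinite programs.

\subsection{A Convex Synthesis Condition}\label{sec:cond}

Fix $a\ge0$, $c>0$ and an integer $N\ge2$. The unknowns are a polynomial $p$ and an $\R^m$-valued polynomial $q$. Define
\begin{gather*}
\rho=h^2p,\qquad z=\sigma^\top(2p\nabla h+h\nabla p),\\
\cA=\dv\big(h^2(f_1p+f_2q)\big)+\tfrac12\tr(\Sigma\nabla^2\rho)-\tfrac12\rho\sum_{i,j}\partial_i\partial_j\Sigma_{ij}.
\end{gather*}
These polynomials depend linearly on $(p,q)$. Where $p>0$, put
\[
\cQ=\cA-(Na+c)\rho-\frac{N-1}{2N}\,\frac{|z|^2}{p}.
\]

\begin{definition}[Certificates]\label{def:cert}
The pair $(p,q)$ is a \emph{certificate} if
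\begin{equation}\label{eq:cert}
\begin{cases}
p\ge(8N)^{-N},\quad Eq\le pe,\quad \cQ\ge-1&\text{on }\cK,\\
\cQ\ge-N^{-N}&\text{on }\cK\cap\{g\le1\}.
\end{cases}
\end{equation}
It is \emph{strict} if all these inequalities are strict. Its controller is $u=q/p$, and its barrier function is $v=\rho^{1/N}$.
\end{definition}

The first two inequalities make $u$ a controller. The factor $h^2$ makes $v$ vanish on $\partial\cS$. The bound $\cQ\ge-1$ takes the place of the usual normalization $v\le1$ on the target. By the next lemma, the last inequality is \eqref{eq:new} with a small tolerance.

\begin{lemma}\label{lem:convex}
Let $p>0$ on $\cK$. On $\cS$ we have $\cA=\cL_u\rho+d_u\rho$, $\ |z|^2/p=|\sigma^\top\nabla\rho|^2/\rho$, and
\begin{equation}\label{eq:id}
\cQ=Nv^{N-1}\Big(\cL_uv+\frac{d_u-c}{N}\,v-av\Big).
\end{equation}
At each point of $\cK$, the inequality $\cQ\ge-s$ is equivalent to
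\begin{equation}\label{eq:lmi}
\mathbf M_s(p,q):=\begin{pmatrix}\cA-(Na+c)\rho+s&z^\top\\[2pt] z&\frac{2N}{N-1}\,p\,I_k\end{pmatrix}\succeq0,
\end{equation}
and the same holds with strict inequalities. In particular, the certificates form a convex set.
\end{lemma}

\begin{proof}
The first two identities follow from $h^2q=\rho u$ and $\sigma^\top\nabla\rho=hz$. Since $\rho=v^N$,
\[
\cL_u\rho=Nv^{N-1}\cL_uv+\tfrac{N(N-1)}2v^{N-2}|\sigma^\top\nabla v|^2
=Nv^{N-1}\cL_uv+\frac{N-1}{2N}\frac{|\sigma^\top\nabla\rho|^2}{\rho}.
\]
This gives \eqref{eq:id}. Finally, $\cQ+s$ is the Schur complement in \eqref{eq:lmi}, and $\mathbf M_s$ is affine in $(p,q)$.
\end{proof}

\subsection{Lower Bounds on Exit Probabilities}\label{sec:sound}

The effect of the divergence term is measured by
\[
J_t=\exp\int_0^t\big(d_u(x_s)-c\big)\,ds,\qquad Z_u(x)=\E\int_0^\zeta J_t\,dt\ \in(0,\infty].
\]
We first show that $Z_u$ enters the lower bound only through its $N$-th root. We then bound $Z_u$ independently of the controller.

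\begin{lemma}\label{lem:basic}
For every certificate and every $x\in\cS$,
\begin{equation}\label{eq:basic}
v(x)\le Z_u(x)^{1/N}\Big(P_a^u(x)^{1-1/N}+\frac2N\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $Z=Z_u(x)$ is finite. For $t\le\zeta$ put $X_t=J_t\rho(x_t)$. Then $X_t>0$ before $\zeta$, and $X_\zeta=0$ if $\zeta<\infty$. By It\^o's formula and Lemma \ref{lem:convex},
\begin{equation}\label{eq:ito}
dX_t=\big(J_t\cQ(x_t)+NaX_t\big)\,dt+\frac{N-1}{2N}\frac{d\langle X\rangle_t}{X_t}+J_t\nabla\rho^\top\sigma\,dW_t .
\end{equation}
All stochastic integrands in this proof are bounded on bounded time intervals. Since $\int_0^\infty\E[J_t;t<\zeta]\,dt<\infty$, there are times $t_j\to\infty$ with $\E X_{t_j\wedge\zeta}\to0$.

Because $\cQ\ge-1$, the process $X_t+\int_0^tJ_s\,ds$, stopped at $\zeta$, is a submartingale. Hence $\E[X_\tau;\tau<\zeta\wedge t_j]\le\E X_{t_j\wedge\zeta}+Z$. Letting $j\to\infty$ gives
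\begin{equation}\label{eq:first}
\E[X_\tau;\ \tau<\zeta]\le Z .
\end{equation}

Next put $\gamma=Z^{1/N}/N$ and $\Phi(\xi)=(\xi+\gamma^N)^{1/N}$. For $\xi>0$,
\[
\Phi''(\xi)\ge-\frac{N-1}{N}\frac{\Phi'(\xi)}{\xi},\qquad N\xi\Phi'(\xi)\ge\Phi(\xi)-\gamma,\qquad \Phi'(\xi)\le\frac{\gamma^{1-N}}N .
\]
By the first inequality, the middle term of \eqref{eq:ito} compensates the It\^o correction of $\Phi(X_t)$. Before $\tau\wedge\zeta$ we have $\cQ\ge-N^{-N}$. During that time, the drift of $e^{-at}(\Phi(X_t)-\gamma)$ is therefore at least $-N^{-N-1}\gamma^{1-N}J_t$.

Stop at $\theta=\tau\wedge\zeta\wedge t_j$. Using $\xi^{1/N}\le\Phi(\xi)\le\xi^{1/N}+\gamma$ and $Z=(N\gamma)^N$, we obtain
\[
v(x)-\gamma\le\E\big[e^{-a\theta}X_\theta^{1/N}\big]+\frac\gamma N
\le\E\big[e^{-a\tau}X_\tau^{1/N};\tau<\zeta\big]+\big(\E X_{t_j\wedge\zeta}\big)^{1/N}+\frac\gamma N .
\]
By H\"older's inequality and \eqref{eq:first}, the first term on the right is at most $Z^{1/N}P_a^u(x)^{1-1/N}$. Letting $j\to\infty$ proves \eqref{eq:basic}.
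\end{proof}

\begin{lemma}\label{lem:vol}
Every controller satisfies $\int_\cS Z_u\,dx\le|\cS|/c$. The same holds if $u$ also depends smoothly on time.
\end{lemma}

\begin{proof}
Multiply the closed-loop drift and $\sigma$ by a smooth compactly supported cutoff that equals one near $\cK$. Define $\cL_u$ and $d_u$ from the new coefficients. Integration by parts gives $\int(\cL_u\phi+d_u\phi)\,dx=0$ for all $\phi\in C_c^\infty$.

Fix $t$ and $\psi\in C_c^\infty(\cS)$, and let
\[
\phi(s,x)=\E\Big[\psi(x_t)\exp\int_s^td_u\ \Big|\ x_s=x\Big].
\]
This function is smooth, has compact support in $x$, and solves $\partial_s\phi+\cL_u\phi+d_u\phi=0$. Thus $\int\phi(0,x)\,dx=\int\psi\,dx$. Letting $\psi$ increase to $1_\cS$ yields $\int_\cS\E[J_t;t<\zeta]\,dx\le e^{-ct}|\cS|$. Now integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:matched}
If the noise is matched, there is $c_0$, depending only on the system, $\cU$ and $\cK$, such that $Z_u\le1$ on $\cS$ for every controller and every $c\ge c_0$. If $\sigma$ is a constant invertible matrix, one may take any
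\begin{equation}\label{eq:c0}
c_0>\max\{2,\,4\pi nB^2\},\qquad B=\max_{x\in\cK,\,u\in\cU}|\sigma^{-1}(f_1(x)+f_2(x)u)| .
\end{equation}
\end{lemma}

\begin{proof}
We first change time so that Lemma \ref{lem:kus} applies. Let $\mathcal R$ be the real algebra generated by $1$, $1/(1+|x|^2)$ and the functions $x_i/(1+|x|^2)$. It consists of bounded functions, is closed under differentiation, and is Noetherian.

Let $\chi=(1+|x|^2)^{-j}$ and $Y_i=\chi\,\sigma_i\cdot\nabla$, where $\sigma_i$ is the $i$-th column of $\sigma$. Define the vector field $Y_0$ by $\chi^2\cL_0=\frac12\sum_{i\ge1}Y_i^2+Y_0$. For a large integer $j$, all components of $Y_0,\dots,Y_k$ lie in $\mathcal R$. The family $\mathcal B$ then generates a submodule of $\mathcal R^n$, and finitely many members of $\mathcal B$ generate this submodule. So Lemma \ref{lem:kus} applies.

In the rest of the proof, constants do not depend on $u$. Choose $\beta\in C_c^\infty(\R^n;\R^k)$ with $\beta=\chi\Gamma u$ on $\cK$ and $|\beta|\le C$. Let $\tilde x$ be the diffusion with generator $\chi^2\cL_0+\sum_i\beta_iY_i$. On $\cS$ this generator equals $\chi^2\cL_u$, and
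\[
\tilde d:=\sum_iY_i\beta_i\quad\text{satisfies}\quad|\tilde d-\chi^2d_u|\le C,
\]
because the terms containing derivatives of $u$ cancel.

The function $\phi(t,x)=\E\exp\int_0^t\tilde d(\tilde x_s)\,ds$ is smooth, with bounded derivatives on bounded time intervals. It solves $\partial_t\phi=\chi^2\cL_0\phi+\sum_iY_i(\beta_i\phi)$. Duhamel's formula and Lemma \ref{lem:kus} give
\begin{equation}\label{eq:duh}
\|\phi(t)\|_\infty\le1+C\int_0^t(t-s)^{-1/2}\|\phi(s)\|_\infty\,ds\qquad(t\le1).
\end{equation}
Hence $\|\phi(t)\|_\infty\le2$ up to some time $t_0>0$ independent of $u$. By the Markov property, $\|\phi(t)\|_\infty\le2^{1+t/t_0}$ for all $t$. Until it leaves $\cS$, the process $\tilde x$ is a time change of the closed loop. Since $\chi\le1$,
\[
Z_u(x)\le\int_0^\infty2^{1+t/t_0}\exp\Big(Ct-ct\min_\cK\chi^2\Big)\,dt .
\]
This is at most one for large $c$.

If $\sigma$ is constant and invertible, use instead the semigroup of $\sigma W_t$, with $\chi=1$ and $\beta=\sigma^{-1}(f_1+f_2u)$ on $\cK$. Then $\tilde d=d_u$ on $\cS$. For any $B'>B$ we can extend $\beta$ so that $|\beta|\le B'$. Gaussian integration by parts gives \eqref{eq:duh} for all $t$, with $C=B'\sqrt n$. Therefore $I=\int_0^{t_1}e^{-ct}\|\phi(t)\|_\infty dt$ satisfies $I\le1/c+B'\sqrt{\pi n/c}\;I$ for every $t_1$. Under \eqref{eq:c0} this yields $Z_u\le2/c\le1$.
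\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $u$ and $v$ be the controller and barrier function of a certificate.
\begin{enumerate}
\item If the noise is matched and $c\ge c_0$, then $P_a^u(x)\ge v(x)-3/N$ for every $x\in\cS$.
\item For arbitrary noise and every $\delta>0$, we have $P_a^u\ge e^{-\delta}v-3/N$ on $\cS$, outside a set of volume at most $e^{-N\delta}|\cS|/c$.
\item For arbitrary noise and every probability measure $\mu$ on $\cS$ with density at most $c/|\cS|$, we have $\int P_a^u\,d\mu\ge\int v\,d\mu-3/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Young's inequality gives $P^{1-1/N}\le P+1/N$ for $P\ge0$. Item 1 now follows from \eqref{eq:basic} and Lemma \ref{lem:matched}. For item 2, Lemma \ref{lem:vol} and Markov's inequality bound the volume of $\{Z_u>e^{N\delta}\}$, and \eqref{eq:basic} gives the claim off this set. In item 3 we have $\int Z_u\,d\mu\le1$. Integrating \eqref{eq:basic} and applying H\"older's inequality gives $\int v\,d\mu\le(\int P_a^u\,d\mu)^{1-1/N}+2/N$.
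\end{proof}

\subsection{Completeness of the Condition}\label{sec:comp}

The natural candidate for $v$ is a smoothed value function. Smoothing destroys \eqref{eq:old} near ridges of the value function, where two different inputs are optimal and their effects cancel. The proof below shows that a suitable controller has large positive divergence wherever this happens, so that \eqref{eq:new} survives.

\begin{theorem}[Completeness]\label{thm:complete}
Let the noise be arbitrary, and fix $a\ge0$, $c>0$ and $0<T<\infty$. There are an absolute constant $\alpha$ and a number $\eps_0>0$, depending on the data, with the following property. For every $0<\eps<\eps_0$ and every $N\ge\eps^{-\alpha}$, there is a strict certificate of degree at most $N^\alpha$ whose barrier function satisfies
\[
v\ge V_a^{\eps,T}-\eps\qquad\text{on }\cS .
\]
\end{theorem}

\begin{proof}
Constants $C$ depend only on the data and on $a,c,T$. The letter $K$ denotes a number $\eps^{-j}$ with $j$ absolute. Both may grow from line to line, and neither depends on $N$. We take $\eps$ small and $\alpha$ large, so that $C\le1/\eps$ and $N$ exceeds each power of $K$ that occurs. We cut off the coefficients of \eqref{eq:sde} smoothly outside $\{|x|\le R+1\}$. Put
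\[
H(\xi)=\max_{u\in\cU}\xi\cdot u,\qquad a'=a+\frac{\eps}{8T}.
\]

\emph{Step 1: a semiconvex subsolution.} Using products of one-variable cutoffs of $g$ and the $h_i$, choose smooth functions $\psi$ and $\lambda$, with $C^2$ norms at most $K$, such that:
\begin{itemize}
\item $0\le\psi\le1$, with $\psi=1$ on $\{g\ge1+\eps,\ \underline h\ge\eps\}$ and $\psi=0$ outside $\{g>1+\eps/2,\ \underline h>\eps/2\}$;
\item $\lambda\ge0$, with $\lambda=0$ on $\{\underline h\ge\eps\}$ and $\lambda=\eps^{-5}$ on $\{\underline h\le\eps/2\}$.
\end{itemize}
For $x\in\R^n$ define
\[
\varphi_0(x)=\sup_{u,\ \theta\le T}\E\Big[\psi(x_\theta)\exp\Big(-\int_0^\theta\big(a'+\lambda(x_s)\big)\,ds\Big)\Big],
\]
where $u$ ranges over admissible inputs and $\theta$ over stopping times. Taking $\theta=\tau_\eps\wedge T$ shows that
\begin{equation}\label{eq:low}
V_a^{\eps,T}-\eps/8\le\varphi_0\le1\qquad\text{on }\cS .
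\end{equation}
If $\underline h(x)\le\eps/4$, then $x$ has distance at least $\eps/C$ from $\{\underline h\ge\eps/2\}$. The probability of covering this distance within time $\eps^4$ is at most $C\eps^2$. Hence
\begin{equation}\label{eq:small}
\varphi_0\le C\eps^2+e^{-1/\eps}\le\eps/16\qquad\text{on }\{\underline h\le\eps/4\}.
\end{equation}

For fixed $(u,\theta)$, the first two derivatives of the solution with respect to $x$ have moments bounded by $C$, uniformly on $[0,T]$. So the expectation defining $\varphi_0$ has $C^2$ norm at most $K$; see \cite[Ch.~2]{Kry}. Consequently $\varphi_0$ is $K$-Lipschitz, and $\varphi_0+K_0|x|^2/2$ is convex for some $K_0\le K$.

Let $g(x)<1+\eps/2$. The probability of reaching the support of $\psi$ from $x$ by time $s$ is $o(s)$, uniformly in the input. Conditioning at time $s$ therefore gives
\[
\varphi_0(x)\le e^{-a's}\sup_u\E\varphi_0(x_s)+o(s).
\]
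By Alexandrov's theorem, $\varphi_0$ has a second-order Taylor expansion at almost every point. Inserting it and letting $s\to0$ yields
\begin{equation}\label{eq:sub}
\cL_0\varphi_0+H(f_2^\top\nabla\varphi_0)\ge a'\varphi_0\qquad\text{a.e. on }\{g<1+\eps/2\}.
\end{equation}

\emph{Step 2: the error caused by smoothing.} Let $r=N^{-3}$. Let $\eta_r$ be the rescaling to radius $r$ of a fixed smooth, radially nonincreasing mollifier. Put
\[
\varphi=\varphi_0*\eta_r,\qquad M=\nabla^2\varphi+K_0I\succeq0,\qquad\Lambda=\tr(f_2^\top Mf_2)\ge0 .
\]
Then $|\nabla\varphi|\le K$, $|\varphi-\varphi_0|\le Kr$ and $\tr M\le K/r$. We claim that
\begin{equation}\label{eq:smooth}
\cL_0\varphi+H(f_2^\top\nabla\varphi)\ge a'\varphi-K\sqrt r-K\sqrt{r\Lambda}\qquad\text{on }\cK\cap\{g\le1\}.
\end{equation}

Fix $x$ in this set, so that \eqref{eq:sub} holds almost everywhere within distance $r$ of $x$. The distributional Hessian $\mathbf m$ of $\varphi_0+K_0|\cdot|^2/2$ is a positive semidefinite matrix measure, and $M=\mathbf m*\eta_r$. Its absolutely continuous part is the Alexandrov Hessian, and its singular part is positive semidefinite. Thus \eqref{eq:sub} implies $\frac12\tr(\Sigma\mathbf m)\ge b$ as measures near $x$, where
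\[
b=a'\varphi_0+\tfrac{K_0}2\tr\Sigma-f_1\cdot\nabla\varphi_0-H(f_2^\top\nabla\varphi_0),\qquad|b|\le K .
\]
Since $\sigma$ is Lipschitz, $\Sigma(x')\preceq(1+\sqrt r)\Sigma(x)+Cr^{3/2}I$ for $|x'-x|\le r$. Averaging with $\eta_r$ and using $\tr M\le K/r$, we get
\[
\tfrac12\tr\big(\Sigma(x)M(x)\big)\ge(b*\eta_r)(x)-K\sqrt r .
\]
Freezing $f_1,f_2,\Sigma$ at $x$ in $b*\eta_r$ costs at most $Kr$, and $H$ is Lipschitz. So \eqref{eq:smooth} follows once we show, for each column $\xi$ of $f_2(x)$, that
\begin{equation}\label{eq:osc}
\int\big|\xi\cdot\nabla\varphi_0(x')-\xi\cdot\nabla\varphi(x)\big|\,\eta_r(x-x')\,dx'\le Kr+K\sqrt{r\,\xi^\top M(x)\xi}.
\end{equation}

Write $\eta=\eta_r(x-\cdot)$. Every function $F$ of locally bounded variation satisfies
\[
\iint|F(x')-F(x'')|\,\eta(x')\eta(x'')\,dx'dx''\le Cr\int\eta\,d|DF| .
\]
This follows from the usual proof of Poincar\'e's inequality by integration along segments, because $\eta(x')\eta(x'')\le\|\eta\|_\infty\,\eta(\bar x)$ for every $\bar x$ between $x'$ and $x''$. Apply it to $F(x')=\xi\cdot(\nabla\varphi_0(x')+K_0x')$, whose derivative is $\mathbf m\xi$. A positive semidefinite matrix $A$ satisfies $|A\xi|^2\le(\xi^\top A\xi)\tr A$. By the Cauchy--Schwarz inequality,
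\[
\int\eta\,d|\mathbf m\xi|\le\sqrt{\xi^\top M(x)\xi\ \tr M(x)} .
\]
Together with $\tr M\le K/r$, this proves \eqref{eq:osc} and hence \eqref{eq:smooth}.

\emph{Step 3: a controller with large divergence.} We use a smooth, strictly monotone version of the rule that maximizes $\cL_u\varphi$. Fix $u_0$ in the interior of $\cU$. Let $H_\vartheta$ be a mollification of $H$ at scale $\vartheta$, and put
\[
\pi(\xi)=(1-\vartheta)\nabla H_\vartheta(\xi)+\vartheta(u_0+\vartheta\xi),\qquad \bar u=\pi(f_2^\top\nabla\varphi).
\]
The function $H_\vartheta$ is convex, $\nabla H_\vartheta\in\cU$, and $\xi\cdot\nabla H_\vartheta(\xi)\ge H(\xi)-C\vartheta$. Take $\vartheta$ to be a sufficiently high absolute power of $\eps$. Then for $|\xi|\le\sup|f_2^\top\nabla\varphi|$, the point $\pi(\xi)$ lies in $\cU$ at distance at least $1/K$ from $\partial\cU$, and
\[
\xi\cdot\pi(\xi)\ge H(\xi)-a'\eps/16,\qquad K^{-1}I\preceq D\pi(\xi)\preceq KI .
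\]
By the chain rule, $d_{\bar u}$ differs from $\tr(D\pi\,f_2^\top Mf_2)$ by at most $K$. Therefore, on $\cK\cap\{g\le1\}$,
\begin{equation}\label{eq:two}
d_{\bar u}\ge\frac\Lambda K-K,\qquad \cL_{\bar u}\varphi\ge a'\varphi-\frac{a'\eps}{16}-K\sqrt r-K\sqrt{r\Lambda}.
\end{equation}

\emph{Step 4: the polynomial certificate.} Let $\ell$ be the mollification of $s\mapsto\max\{s,1/(4N)\}$ by an even kernel of radius $1/(12N)$. It is nondecreasing, it dominates that function, and $\ell(s)=s$ for $s\ge1/(3N)$. Put $\bar y=\ell(\varphi-\eps/8)$. Then $1/(4N)\le\bar y\le1-\eps/8$ and $|\nabla\bar y|\le K$.

The $C^3$ norms of $\bar y$ and $\bar u$ are bounded by an absolute power of $N$. Lemma \ref{lem:jack} gives polynomials $y$ and $u$ within $N^{-2}$ of them in $C^2(\{|x|\le R\})$, with degrees bounded by an absolute power of $N$. Set
\[
p=y^N,\qquad q=y^Nu .
\]
Then $p>(8N)^{-N}$ and $Eq<pe$ on $\cK$. Every term of $\cQ$ contains the factor $y^{N-2}$, so $|\cQ|\le N^jy^{N-2}$ on $\cK$ for an absolute $j$. Since $y\le1-\eps/16$, it follows that $|\cQ|<1$ on $\cK$. It also follows that $|\cQ|<N^{-N}$ wherever $y\le1/(2N)$.

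Now consider a point of $\cK$ where $y>1/(2N)$. Near it, $\bar y=\varphi-\eps/8>0$. By \eqref{eq:small} we have $\underline h>\eps/4$ at this point. So $v=\omega y$, where $\omega=\exp(\frac2N\sum_i\log h_i)$ satisfies
\begin{equation}\label{eq:omega}
|\omega-1|+|\nabla\omega|+|\nabla^2\omega|\le K/N .
\end{equation}
If also $g\le1$ at this point, then \eqref{eq:two} and \eqref{eq:omega} give
\begin{align*}
\frac1\omega\Big(\cL_uv+\frac{d_u-c}Nv-av\Big)
&\ge a'\varphi-a\Big(\varphi-\frac\eps8\Big)-\frac{a'\eps}{16}-\frac KN-K\sqrt{r\Lambda}+\frac{\Lambda}{2KN^2}\\
&\ge\frac{a'\eps}{16}-\frac KN-\frac{K^3rN^2}2\ >\ 0 .
\end{align*}
In the second line we minimized over $\Lambda\ge0$ and then used $r=N^{-3}$. By \eqref{eq:id}, $\cQ>0$ at this point. Thus $(p,q)$ is a strict certificate.

Finally, let $V_a^{\eps,T}(x)>\eps$. By \eqref{eq:low}, $y(x)\ge V_a^{\eps,T}(x)-\eps/2>1/(2N)$. Then \eqref{eq:omega} gives $v(x)\ge V_a^{\eps,T}(x)-\eps$. At all other points this inequality holds because $v\ge0$.
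\end{proof}

\subsection{Semidefinite-Program-Based Controllers}\label{sec:sdp}

Let $\mu$ be the distribution of the initial state, a probability measure on $\cS$. We want to maximize the concave functional $\int\rho^{1/N}d\mu$, and we make it linear as follows. Put $L_0=1$. For $1\le i\le N$, let $L_i$ be the affine function that agrees with $s^{1/N}$ at $s=((i-1)/N)^N$ and at $s=(i/N)^N$. By concavity,
\begin{equation}\label{eq:chord}
\min\{s^{1/N},1\}-1/N\le\min_iL_i(s)\le s^{1/N}\qquad(s\ge0).
\end{equation}
Write $\mathbf h=(h_1,\dots,h_\nu)$. Over polynomials $p,q,w$ of degree at most $D$, consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
\beta_{N,D}=\sup\ &\int w\,d\mu-\frac3N\\
\text{s.t. }\ &p-(8N)^{-N}\in\mathrm{QM}_D(\mathbf h),\qquad (pe-Eq)_j\in\mathrm{QM}_D(\mathbf h)\ \text{ for all }j,\\
&\mathbf M_1(p,q)\in\mathrm{QM}_D(\mathbf h),\qquad \mathbf M_{N^{-N}}(p,q)\in\mathrm{QM}_D(\mathbf h,1-g),\\
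&L_i(h^2p)-w\in\mathrm{QM}_D(\mathbf h)\ \text{ for }0\le i\le N .
\end{aligned}
\end{equation}
Given the moments of $\mu$, this is a finite semidefinite program.

\begin{theorem}[Convex synthesis]\label{thm:sdp}
Let $a\ge0$, and assume one of the following:
\begin{enumerate}
\item[(A)] the noise is matched, $c\ge c_0$, and $\mu$ is arbitrary, for instance a point mass;
\item[(B)] the noise is arbitrary, and $\mu$ has a density bounded by $c/|\cS|$.
\end{enumerate}
Then every feasible point of \eqref{eq:sdp} gives a time-invariant rational controller $u=q/p$ with
\[
\int P_a^u\,d\mu\ \ge\ \int w\,d\mu-\frac3N .
\]
Moreover,
\[
\lim_{N\to\infty}\ \lim_{D\to\infty}\ \beta_{N,D}=\int V_a\,d\mu .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:convex} and \eqref{eq:chord}, a feasible point is a certificate with $w\le v$ on $\cS$. Theorem \ref{thm:sound} gives the first claim. It also shows that $\beta_{N,D}\le\int V_a\,d\mu$.

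The values $\beta_{N,D}$ are nondecreasing in $D$. Fix $T$, a small $\eps$ and $N\ge\eps^{-\alpha}$, and take the strict certificate of Theorem \ref{thm:complete}. Choose a polynomial $w$ within $1/(2N)$ of $\min_iL_i(\rho)-1/N$ on $\cK$. Every expression constrained in \eqref{eq:sdp} is then positive definite on the relevant set. By Lemma \ref{lem:sos}, $(p,q,w)$ is feasible for large $D$. With \eqref{eq:chord}, we obtain
\[
\lim_{D\to\infty}\beta_{N,D}\ge\int V_a^{\eps,T}d\mu-\eps-\frac6N .
\]
Let $N\to\infty$, then $\eps\to0$, then $T\to\infty$, and use \eqref{eq:mono}.
\end{proof}

For $a=0$ this treats the infinite horizon. For a deadline $T$, append a clock $s$ to the state, with $ds=dt$ and $s_0=0$. Take $(-1,T)\times\cS$ as the safe set, with a redundant ball constraint, and set $a=0$. This is allowed because neither degenerate noise nor corners were excluded.

\begin{corollary}[Finite horizon]\label{cor:finite}
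Assume (A), with $c_0$ taken for the extended system, or (B) for the original $\mu$ and $\cS$. Form \eqref{eq:sdp} for the extended system with initial distribution $\delta_0\otimes\mu$. Then every feasible point gives a rational controller $u(t,x)$ for which $\mathbb P(\tau<\zeta\wedge T)$, with $x_0\sim\mu$, is at least the objective value. As $D\to\infty$ and then $N\to\infty$, the optimal values converge to
\[
\int\sup_u\ \mathbb P\big(\tau<\zeta\wedge T\mid x_0=x\big)\,\mu(dx),
\]
where the supremum is over all admissible inputs.
\end{corollary}

\begin{proof}
Appending the clock preserves matched noise, so Theorem \ref{thm:sdp} applies in case (A). In case (B), the clock does not change $d_u$. The time-dependent form of Lemma \ref{lem:vol} gives $\int Z_u(0,x)\,\mu(dx)\le1$. This inequality is the only use of (B) in the proofs of Theorems \ref{thm:sound} and \ref{thm:sdp}.
\end{proof}

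\section{Examples}\label{sec:ex}

The first example shows how the divergence term works and why an exceptional set is needed. The second gives an explicit value of $c$ for the vehicle model of \cite{Xue23}.

\begin{example}
Let $\dot x=2x+u$, with $|u|\le1$, $\cS=(-2,2)$ and $g=x^2$. Pushing outward shows that $V_0^{\eps,1}=1$ on $[-1,1]$ for small $\eps$. By Theorem \ref{thm:complete}, for every $c$ there are certificates with $v\ge1-\eps$ on $[-1,1]$. However, every Lipschitz controller has an equilibrium in $[-\frac12,\frac12]$, where its exit probability is zero. So the matching assumption cannot simply be dropped from item 1 of Theorem \ref{thm:sound}, and the exceptional set in item 2 cannot be removed. At the equilibrium, \eqref{eq:old} with $a>0$ forces $v\le0$.

Condition \eqref{eq:new} has a closed-form solution here. Take $a=c=2$. The functions $v_\pm=\frac13\max\{1\pm2x,0\}$, with $u=\pm1$, satisfy \eqref{eq:new} with equality wherever they are positive. Adding the two solutions in the variables $(v^N,v^Nu)$ gives
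\[
v=\big(v_+^N+v_-^N\big)^{1/N}\ge\frac13,\qquad u=\frac{v_+^N-v_-^N}{v_+^N+v_-^N}.
\]
This pair satisfies \eqref{eq:new} with equality on $[-1,1]$. At the origin $\cL_uv=0$ and $d_u=2N+2$, so the divergence term alone supplies the right-hand side.

Since $|u(x)|\le2N|x|$, a trajectory starting from $|x|\le e^{-N\delta}$ needs time at least $N\delta/(2N+2)$ to exit. Hence $P_2^u\le3e^{-N\delta/(N+1)}v$ on an interval of length $2e^{-N\delta}$. This is the trade-off between loss and volume that appears in Theorem \ref{thm:sound}.
\end{example}

\begin{example}
The reduced vehicle model of \cite{Xue23} has state $x=(x_1,x_3)$, noise matrix $\sigma=I_2$, input $|u|\le1$, and drift
\[
\Big(\frac{u-0.1-5x_1-0.25x_1^2}{1650},\ \ 0.5-x_1\Big).
\]
Its second scenario has $g=h_1=(|x|^2-1)/8$, so we may take $R=4$. In \eqref{eq:c0} we have $B^2<20.26$, and $c=510$ suffices. By Theorem \ref{thm:sdp}, for every initial state in $\cC$, the programs \eqref{eq:sdp} with $a=0$ give rational controllers whose certified exit probabilities converge to the optimal one. The unreduced three-state model has degenerate but matched noise, so case (A) applies to it as well on any bounded safe set of the form in Section \ref{sec:pre}.
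\end{example}

\section{Conclusion}\label{sec:con}

This paper showed that the bilinear condition for safe exit controllers becomes convex after a divergence correction, and that the correction costs nothing in the limit. For polynomial systems with polytopic inputs on bounded safe sets, semidefinite programs produce rational controllers whose certified lower bounds converge to the optimum over all admissible inputs. The guarantee holds at every initial state when the noise is matched. Otherwise it holds on average, and outside a set of exponentially small volume.

The results are theoretical, and several questions remain. The degree bound covers the certificate but not the sum-of-squares multipliers. The variable $v^N$ has an exponentially large range, so solving \eqref{eq:sdp} will require extended precision or rescaling; we report no numerical experiments. We made the threshold $c_0$ explicit only for constant invertible $\sigma$. Finally, we have not treated a single prescribed initial state under unmatched noise, or optimality among time-invariant controllers under a finite deadline.

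\end{document}
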